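# Which Risks Are Compositional? Rigidity and Tracker Complexity in Risk-Sensitive Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional stochastic gradient methods minimize a risk of the form $\mathbb E\,\ell(Z,\mathbb E\,h(Z))$, where $Z$ is the loss and a finite vector of running averages tracks the inner expectation. We ask which law-invariant coherent risk measures have this form. For any finite number of trackers, and with no regularity assumed of $h$ or $\ell$, the answer is one family: $\mathbb EZ+c\,\mathbb E(Z-\mathbb EZ)_+$ with $0\le c\le1$. If a nonlinear link may follow the outer expectation and $h$ is Lipschitz, one obtains exactly the mean-semideviations of order $p$. Without coherence, continuity and translation equivariance already allow the trackers to be taken as exponential polynomials. Finally, we show that $m$ moments give a convex surrogate for conditional value-at-risk with error $O(1/m)$, and that no convex surrogate with $m$ trackers of any kind has error $o(1/(m\log\log m))$.

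## I. Introduction

Risk-sensitive learning replaces the expected loss by a functional that also penalizes its dispersion. Such functionals are nonlinear in the data distribution, so one sample does not yield an unbiased gradient. Compositional methods [2] handle this by tracking an inner expectation alongside the decision variable. Bedi, Koppel, Rajawat, and Sanyal [1] carried this approach to a Reproducing Kernel Hilbert Space (RKHS) with their algorithm COLK. They use the semivariance and a sum of central moments as penalties, name conditional value-at-risk (CVaR) as an alternative, and motivate the approach by coherent risk [3].

Their format leaves much freedom: the inner map may have any finite dimension, and both maps are chosen by the designer. Yet neither penalty in [1] is coherent. It is natural to suspect that a better choice of tracked statistics would reach many coherent risks. We show that it would not.

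The mean-semideviations [4] are the standard coherent examples in compositional optimization [5]–[8]. Those works write a given risk as a composition and then estimate or minimize it. We know of no converse. The closest characterizations concern elicitability: the elicitable coherent risks are the expectiles [9]–[11], and the only law-invariant convex risk measure that is convex in the distribution is the mean [12]. These results impose a condition along all mixtures, or along all mixtures within a level set. A compositional risk is constrained only on the fibres of an unknown map of arbitrary finite dimension, so they do not apply. Elicitation complexity [13], [14] counts the parameters needed to recover a statistic exactly by loss minimization, which differs from the resource counted here.

Our contributions are to:

- prove that the mean-semideviations of order one are the only coherent risks in the format of [1], with no regularity assumptions (Theorem 3). Under the smoothness assumed in [1], only the mean remains (Corollary 1);
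- characterize the mean-semideviations of order $p$ by adding a link function, and show that even a vector-valued outer expectation cannot see the shape of the loss distribution below its mean (Theorem 2);
- show that every continuous, translation-equivariant compositional risk can be tracked by exponential polynomials (Theorem 1);
- determine, up to a factor $\log\log m$, the best error of a convex surrogate for CVaR with $m$ trackers (Theorem 4).

These results concern the objective, and so apply to every algorithm designed for this format. The paper contains no experiments.

**Notation.** $I$ is a nondegenerate real interval, $\mathcal P(I)$ is the set of finitely supported laws on $I$, and $\mathcal P=\mathcal P(\mathbb R)$. Its mean-zero members form $\mathcal P_0$. For a finite set $S$, $\Delta(S)$ and $\Delta_0(S)$ are the laws and the mean-zero laws on $S$. When writing $\Delta_0(S)$ we assume $S$ has points of both signs. The finitely supported signed measures that annihilate constants form $M_0$, and those that annihilate affine functions form $M_{00}$. We write $M_0(S)$ and $M_{00}(S)$ for those carried by $S$, and $\nu\varphi=\int\varphi\,d\nu$.

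## II. Compositional Risk Measures in RKHS

Let $\mathcal H$ be an RKHS and let $Z_f=l(f(\mathbf x),y)$ be the loss of $f\in\mathcal H$. Risk-sensitive kernel learning solves

$$\min_{f\in\mathcal H}\ \rho(Z_f)+\tfrac\lambda2\|f\|_{\mathcal H}^2. \tag{1}$$

Throughout, $\rho$ is a real functional of the law of a simple random variable on a standard atomless space. It is *coherent* if it is monotone and subadditive and satisfies $\rho(cZ+b)=c\rho(Z)+b$ for $c\ge0$ and $b\in\mathbb R$. If $\rho$ is convex and monotone and $l$ is convex, then (1) is a convex problem.

We call $\rho$ **compositional on $I$ with $m$ trackers** if there are maps $h:I\to\mathbb R^m$ and $\ell:I\times\mathbb R^m\to\mathbb R$ such that

$$\rho(P)=\int \ell(z,u)\,P(dz),\qquad u=Ph,\qquad\text{for all }P\in\mathcal P(I). \tag{2}$$

This is the format of [1, Example 1]: one sample updates an estimate of $u$, and an independent sample enters the outer function. Neither map is assumed measurable. Requiring (2) only for finitely supported laws strengthens our necessity results.

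Nothing is gained by letting the maps depend on the whole sample instead of the loss, provided the representation holds for every data law. With the square loss, for instance, take $f=0$, fix $\mathbf x$ and put $y=\sqrt z$. This gives (2) on $[0,\infty)$.

A *fibre* of $h$ is a set $\{P:Ph=u\}$. A functional satisfies (2) for some $\ell$ if and only if it is affine on every fibre. Indeed, an affine function on a convex set of probability measures extends to a linear functional on finitely supported measures, and its value at $\delta_z$ defines $\ell(z,u)$.

More generally, $\rho$ is **linked on $I$ with $k$ outputs** if

$$\rho(P)=F\big(u,\ P\ell(\cdot,u)\big),\qquad u=Ph,\qquad\text{for all }P\in\mathcal P(I), \tag{3}$$

where $\ell$ takes values in $\mathbb R^k$ and $F$ is arbitrary. Thus (2) is the case $k=1$, $F(u,s)=s$.

**Example 1 (Semivariance and moments).** The criterion $\mathbb EZ+\eta\,\mathbb E(Z-\mathbb EZ)_+^2$ of [1] has the form (2) with $h(z)=z$, as does the central-moment criterion used there. The semivariance criterion is not monotone. If $Z$ equals $0$ or $M$ with equal probability, its value $M/2+\eta M^2/8$ exceeds $M$ once $M>4/\eta$.

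**Example 2 (Mean-semideviations).** For $1\le p<\infty$ and $0\le c\le1$, the functional

$$\rho_{p,c}(Z)=\mathbb EZ+c\,\|(Z-\mathbb EZ)_+\|_p$$

is coherent [4], [21]. It has the form (3) with $h(z)=z$ and $\ell(z,u)=(z-u)_+^p$. For $p=1$ it has the form (2).

**Example 3 (CVaR).** For $0<\tau\le1$, the functional

$$\mathrm{CVaR}_\tau(Z)=\min_a\{a+\tau^{-1}\mathbb E(Z-a)_+\}$$

is coherent. It can be minimized by making $a$ an additional decision variable [18]. That changes the problem (1), and such reformulations are outside (2) and (3).

## III. Surrogate Development

A risk that is not compositional may still have a compositional approximation that keeps (1) convex. We construct one for losses in $[0,1]$, by combining a Jackson-type kernel with the optimized certainty equivalent of [20].

Let $\rho\le\mathrm{CVaR}_\tau$ be coherent. It is then Lipschitz in $L^1$, so it extends to bounded variables and has the Fatou property. By Kusuoka's theorem [19], there is a set $\mathcal M$ of probability measures on $(0,1]$ such that

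$$\rho=\sup_{\pi\in\mathcal M}\int\mathrm{CVaR}_s\,\pi(ds).$$

Testing $\rho\le\mathrm{CVaR}_\tau$ on indicators of events with vanishing probability gives $\int s^{-1}\pi(ds)\le1/\tau$ for every $\pi\in\mathcal M$.

For $m\ge2$, let $r$ be the largest odd integer with $4r-2\le m$, and let $T_r$ be the Chebyshev polynomial. Let $K$ be the probability density on $[-1,1]$ proportional to $(T_r(s)/s)^4$. Define

$$q(t)=\int_{-1}^t(t-s)K(s)\,ds,\qquad 
\hat\rho_m(Z)=\sup_{\pi\in\mathcal M}\int\min_{a\in[0,1]}\Big\{a+\frac{\mathbb E\,q(Z-a)}s\Big\}\,\pi(ds). \tag{4}$$

The function $q$ is a polynomial of degree at most $m$, and it is convex and nondecreasing on $[-1,1]$. Hence $\hat\rho_m$ is convex and monotone. It depends only on the first $m$ moments of $Z$, so it has the form (2) with $h(z)=(z,\dots,z^m)$.

## IV. Representability Analysis

Call $\rho$ *continuous* if $\rho(\sum_{i\le n}p_i\delta_{z_i})$ is jointly continuous in the weights and locations for every $n$. An *exponential polynomial* is a finite linear combination of functions $z^je^{\gamma z}$ with $\gamma\in\mathbb C$. We first show that irregular trackers are never needed.

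**Theorem 1.** *Let $\rho$ be continuous and satisfy $\rho(Z+b)=\rho(Z)+b$. Suppose that, for one fixed $m$, it is compositional with $m$ trackers on every bounded interval. Then it is compositional on $\mathbb R$ with finitely many trackers, all of them real exponential polynomials.*

The proof is in Appendix A. The number of trackers may increase. Moments and the exponential moment of the entropic risk are the familiar instances. Translation-invariant function spaces were used in a similar way by Rowland et al. [15] to identify Bellman-closed statistics. Here the given trackers need not span an invariant space, and the work lies in producing one.

For coherent risks, a second mechanism removes every tracker except the mean. At a small scale $h$ is nearly affine. The remainder can be cancelled by placing a little probability on low losses, which a coherent risk barely notices.

**Lemma 1.** *Let $\rho$ be coherent, and let $h:I\to\mathbb R^m$ be differentiable at infinitely many points. There is $a\in I$ with the following property. For every finite $S$ and all small $r>0$, there is an affine map $Q_r$ from $\Delta_0(S)$ into a single fibre of $h$, such that*

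$$\frac{\rho(Q_rP)-a}{r}\longrightarrow\rho(P)\qquad(r\downarrow0)$$

*uniformly on $\Delta_0(S)$.*

The proof is in Appendix B. The hypothesis holds for Lipschitz $h$, which is the regularity that [1] assumes of its inner map.

**Linked Risks.** Lemma 1 transfers the structure of (3) from a fibre of $h$ to the set of all mean-zero laws.

**Theorem 2.** *Let $\rho$ be coherent and linked on some interval with $k$ outputs, where $h$ is differentiable at infinitely many points.*

*(i) There are $d\le k$ functions $\varphi_i$ and a function $G$ such that, for all simple $Z$,*

$$\rho(Z)=\mathbb EZ+G\big(\mathbb E\varphi_1(Z-\mathbb EZ),\dots,\mathbb E\varphi_d(Z-\mathbb EZ)\big).$$

*Each $\varphi_i$ is convex and vanishes on $(-\infty,0]$. On $(0,\infty)$ it is a linear combination of $z$ and of functions $z^p\log^jz$ with $\operatorname{Re}p>1$.*

*(ii) If $k=1$, then $\rho=\rho_{p,c}$ for some $1\le p<\infty$ and $0\le c\le1$.*

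See Appendix C for the proof. With Example 2, part (ii) is a characterization. Part (i) is only a necessary condition. Several exponents do occur, as in Fischer's one-sided moment risks [17].

Part (i) excludes every spectral risk other than the mean, including CVaR, for every $m$ and $k$. To see this, choose $t$ so that the spectrum is nonconstant on $(0,1-t)$. Let $Z=1$ with probability $t$ and $Z=0$ otherwise. Replacing the value $0$ by $\pm t$ with equal probabilities raises the spectral risk. It changes neither $\mathbb EZ$ nor the law of $(Z-\mathbb EZ)_+$.

A third nested expectation can see below the mean. The coherent risk $\mathbb E\max\{(Z+\rho_{1,1}(Z))/2,\ \mathbb EZ\}$ distinguishes the uniform laws on $(-1,-1,1,1)$ and $(-2,0,1,1)$.

**Compositional Risks.** Without a link, Theorem 1 lets us drop every assumption on $h$.

**Theorem 3.** *A coherent risk is compositional on some interval, with some finite number of trackers, if and only if*

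$$\rho(Z)=\mathbb EZ+c\,\mathbb E(Z-\mathbb EZ)_+\qquad\text{for some }c\in[0,1].$$

**Corollary 1.** *If a coherent risk satisfies (2) with $\ell(z,\cdot)$ differentiable for each $z$, then it is the mean.*

Both proofs are in Appendix D. In particular, no risk-averse coherent functional meets the smoothness assumption that [1] places on the outer function. Table I compares these results with earlier characterizations.

| Refs. | Requirement | Coherent risks that satisfy it |
|---|---|---|
| [9]–[11] | Elicitable | Expectiles |
| [12] | Convex in the distribution | The mean |
| **Theorem 3** | Form (2), arbitrary $h$ and $\ell$ | $\rho_{1,c}$ |
| **Theorem 2** | Form (3), $k=1$, Lipschitz $h$ | $\rho_{p,c}$ |

*Table I. Characterizations within the law-invariant coherent risks.*

**Convex Surrogates.** Additional trackers give no new coherent risks exactly, but they do improve approximation. The next result shows that moments are nearly the best choice when convexity is to be preserved.

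**Theorem 4.** *Consider simple losses with values in $[0,1]$.*

*(i) For every coherent $\rho\le\mathrm{CVaR}_\tau$ and every $m\ge2$, the surrogate (4) satisfies*

$$0\le\hat\rho_m-\rho\le\frac{55}{\tau m}.$$

*(ii) There is an absolute constant $c_0>0$ such that, for every $\tau\in(0,1/2]$, every convex $\hat\rho$ that is compositional on $[0,1]$ with $m\ge1$ trackers satisfies*

$$\sup_{P\in\mathcal P([0,1])}|\hat\rho(P)-\mathrm{CVaR}_\tau(P)|\ \ge\ \frac{c_0}{m\log\log(m+16)}.$$

The proof is in Appendix E. Part (ii) assumes no regularity of $h$ or $\ell$. It uses convexity only through the fact that a symmetric mean-preserving spread cannot lower $\hat\rho$. We do not know whether the factor $\log\log m$ is necessary.

## V. Conclusion

The two-expectation format of risk-sensitive kernel learning contains exactly one family of coherent risks, and that family needs one tracker. A link function adds the mean-semideviations of higher order. For fixed $\tau\le1/2$, a convex approximation of $\mathrm{CVaR}_\tau$ to accuracy $\delta$ needs about $1/\delta$ trackers, up to a doubly logarithmic factor, and moments achieve this. The classification for three or more nested expectations remains open.

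## Appendix A: Proof of Theorem 1

We use the following theorem of Anselone and Korevaar [16]: every finite-dimensional, translation-invariant space of continuous functions on $\mathbb R$ consists of exponential polynomials.

For $\mu,\nu\in M_0$, write $\mu\perp\nu$ if

$$\rho(P+s\mu+t\nu)-\rho(P+s\mu)-\rho(P+t\nu)+\rho(P)=0 \tag{5}$$

whenever all four arguments lie in $\mathcal P$. Let $S$ contain the supports of $\mu$ and $\nu$. By continuity and mollification, (5) holds on $\Delta(S)$ if and only if $D_\mu D_\nu\rho=0$ in the sense of distributions on its relative interior. Hence $\perp$ is symmetric and can be checked locally on large simplices. Moreover, for any $W\subset M_0$ the set

$$W^\perp=\{\mu:\mu\perp\nu\text{ for all }\nu\in W\}$$

is a subspace. The relation $\nu\perp\nu$ says that $\rho$ is affine along $\nu$. Translations preserve $\perp$.

*Step 1: a subspace $N$ of finite codimension with $N\subset N^\perp$.* Let $N_n$ be the space of measures in $M_0$ that are carried by $[-n,n]$ and annihilate the trackers for that interval. Fix a free ultrafilter on the integers. Let $N$ consist of all ultrafilter limits of sequences $\nu_n\in N_n$ that are carried by a common finite set. This is a subspace.

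Every $(m+1)$-dimensional subspace of $M_0$ contains a unit vector of $N_n$ for all large $n$, and hence a unit vector of $N$. So $N$ has codimension at most $m$. On each simplex, the equation $D_{\nu_n}^2\rho=0$ passes to the limit. Polarization then gives $N\subset N^\perp$.

*Step 2: an invariant subspace.* Among the subspaces $W\subset N$ of finite codimension, choose one for which $K=W^\perp$ has least codimension. This codimension is finite because $K\supset N$. For any subspace $W'\subset M_0$ of finite codimension, minimality gives

$$W'^\perp\subset(W\cap W')^\perp=K. \tag{6}$$

Applying (6) to the translates of $W$ shows that $K$ is translation invariant. Therefore so is $N_*=K^\perp$. It has finite codimension because it contains $W$. Applying (6) with $W'=K$ gives $N_*\subset K$, so $N_*\subset N_*^\perp$.

Let $V$ be the space of real functions annihilated by $N_*$. It is finite dimensional and translation invariant, and $N_*$ is its annihilator. Thus $\rho$ is affine on the fibres of a basis of $V$. It remains to prove that the members of $V$ are continuous.

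*Step 3: continuity.* Choose a basis $v=(v_j)$ of $V$ and points $y_j$ with $v_i(y_j)=\delta_{ij}$. Then $\delta_z-\sum_jv_j(z)\delta_{y_j}\in N_*$ for every $z$.

Let $z_n\to z$. Normalize $(1,v(z_n))$ to a unit vector $(a_n,c_n)$, and pass to a subsequence converging to $(a,c)$. Put

$$\nu_n=a_n\delta_{z_n}-\sum_jc_{n,j}\delta_{y_j}\in N_*,\qquad \nu=a\delta_z-\sum_jc_j\delta_{y_j}.$$

Fix $\mu\in K$, a finite set $S$ containing $z$, the $y_j$ and the support of $\mu$, and a law $P$ in the relative interior of $\Delta(S)$. Form $P_n$ by moving half of the mass of $P$ at $z$ to $z_n$. Identity (5) holds for $(P_n,\mu,\nu_n)$ whenever $|s|$ and $|t|$ are below a bound independent of $n$. By continuity it holds for $(P,\mu,\nu)$.

Hence $\nu\in K^\perp=N_*$, which means that $c=a\,v(z)$. This forces $a\ne0$, so $v(z_n)\to v(z)$ along the subsequence. The sequence was arbitrary, so $v$ is continuous, and [16] completes the proof. ∎

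## Appendix B: Technical Lemmas and Proof of Lemma 1

A *spread* is a measure $\lambda\delta_x+(1-\lambda)\delta_y-\delta_{\lambda x+(1-\lambda)y}$ with $0<\lambda<1$. Its *centre* is $\lambda x+(1-\lambda)y$.

**Lemma 2.** *(a) Let $\rho$ be coherent, and let $\eta\in\mathcal P$ be carried by $[-L,\min\operatorname{supp}P]$. For $0<\varepsilon<1$,*

$$0\le\rho(P)-\rho\big((1-\varepsilon)P+\varepsilon\eta\big)\le2\varepsilon\,(\rho(P)+L).$$

*(b) Let $\rho$ be convex, let $\nu$ be a spread, and let $t\ge0$ be such that $P+t\nu$ is a law. Then $\rho(P+t\nu)\ge\rho(P)$ if $\lambda$ is rational or $\rho$ is continuous.*

*Proof.* (a) Let $n=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. Take $Z\sim P$ and an independent partition into equiprobable events $A_1,\dots,A_n$. Let $Y_j$ equal $-L$ on $A_j$ and $Z$ elsewhere. The mixture can be realized between $Y_1$ and $Z$. The $Y_j$ have a common law, so convexity gives

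$$\rho(Y_1)\ge\rho\Big(\frac1n\sum_jY_j\Big)=\rho(Z)-\frac{\rho(Z)+L}{n}.$$

(b) Suppose $\lambda=j/n$. Take an event of probability $t$ on which $Z\sim P$ equals the centre, and split it into $n$ equal cells. Assign the value $x$ to $j$ of the cells and $y$ to the others. The $n$ cyclic shifts of this assignment all have law $P+t\nu$, and their average is $Z$. Convexity gives the claim. For irrational $\lambda$, approximate by rational spreads with the same centre. ∎

**Lemma 3.** *A coherent risk that is linked on some interval is continuous. No assumption on $h$, $\ell$ or $F$ is needed.*

*Proof.* Let $\omega(t)=\rho(1_A)$ for an event $A$ of probability $t$, and let $\omega_0=\lim_{t\downarrow0}\omega(t)\ge0$. If $|X-Y|\le\epsilon+C1_A$, then $|\rho(X)-\rho(Y)|\le\epsilon+C\omega(t)$. By coupling, it therefore suffices to show that $\omega_0=0$.

Fix an interior point $a$ of $I$. The span of $\{(1,h(z)):a<z<a+r\}$ is finite dimensional and monotone in $r$, so it is the same for all $r$ up to some $r_0>0$. Fix $\beta\in(0,1)$ and put $b_j=a+r_0\beta^{j+1}$ for $0\le j\le k+1$. There are a finite set $S\subset(a,b_{k+1})$ and signed measures $\sigma_j$ on $S$ such that $\nu_j=\delta_{b_j}-\sigma_j$ annihilates $(1,h)$ for $0\le j\le k$.

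Let $P$ be uniform on $S$, and let $u=Ph$. The $k+1$ vectors $\nu_j\ell(\cdot,u)\in\mathbb R^k$ satisfy a nontrivial linear relation with coefficients $c_j$. We may assume that the first nonzero coefficient, $c_i$, is positive. For small $t>0$, the measures

$$P_\pm=P+t\sum_j(\pm c_j)_+\,\nu_j$$

are laws. They have the same averages of $h$ and of $\ell(\cdot,u)$, and hence the same risk. Both are carried by $(a,\infty)$. The law $P_+$ charges $b_i$, while $P_-$ has no mass above $b_{i+1}$. Thus

$$a+\omega_0(b_i-a)\le\rho(P_+)=\rho(P_-)\le b_{i+1}.$$

This gives $\omega_0\le\beta$, and $\beta$ was arbitrary. ∎

*Proof of Lemma 1.* The dimension of the span of $\{(1,h(z)):z\in I,\ z<t\}$ is a bounded, nondecreasing, integer-valued function of $t$. It is therefore locally constant outside a finite set. Choose an interior point $a$ outside this set at which $h$ is differentiable.

There is then a finite set $T\subset I\cap(-\infty,a)$ such that the vectors $(1,h(t))$, $t\in T$, span $(1,h(z))$ for all $z$ near $a$. They also span $(0,h'(a))$.

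For $s\in S$, the remainder $e_s=h(a+rs)-h(a)-rs\,h'(a)$ is $o(r)$. So there is $\eta_s\in M_0(T)$, of total variation $o(r)$, with $\eta_sh=e_s$. Let $\Lambda=\sum_s|\eta_s|$, and denote its mass by $\varepsilon=o(r)$. Let $P^r$ be the image of $P$ under $s\mapsto a+rs$, and define

$$Q_rP=\frac{P^r+\Lambda-\sum_sP(\{s\})\,\eta_s}{1+\varepsilon}.$$

This is a law, and it is affine in $P$. For $P\in\Delta_0(S)$, its average of $h$ is $(h(a)+\Lambda h)/(1+\varepsilon)$, which does not depend on $P$.

For small $r$, the set $T$ lies to the left of the support of $P^r$. Lemma 2(a) then gives $\rho(Q_rP)=a+r\rho(P)+O(\varepsilon)$, uniformly in $P$. ∎

## Appendix C: Proof of Theorem 2

By Lemma 3, $\rho$ is continuous. By translation equivariance, it suffices to describe $\rho$ on $\mathcal P_0$.

*Step 1: finitely many statistics.* Let $W(S)\subset M_{00}(S)$ be the subspace of directions along which $\rho$ is constant on $\Delta_0(S)$. By (3), the function $\rho\circ Q_r$ factors through an affine map into $\mathbb R^k$. So it is constant along a subspace of codimension at most $k$. Take a convergent subsequence of such subspaces as $r\downarrow0$. Lemma 1 and continuity then show that $W(S)$ has codimension at most $k$.

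Let $W$ be the set of $\nu\in M_{00}$ that lie in $W(S)$ for all $S\supset\operatorname{supp}\nu$. Since $W(S')\cap M_{00}(S)\subset W(S)$ for $S\subset S'$, this is a subspace. If $E\subset M_{00}$ has dimension $k+1$, the nonzero spaces $E\cap W(S)$ decrease as $S$ grows, and so they stabilize. Hence $W$ has codimension $d\le k$ in $M_{00}$.

The functions annihilated by $W$ form a space $V=\operatorname{span}\{1,z,\varphi_1,\dots,\varphi_d\}$. Writing $\varphi=(\varphi_1,\dots,\varphi_d)$, we have $\rho(P)=G(P\varphi)$ on $\mathcal P_0$ for some function $G$. Homogeneity of $\rho$ makes $W$, and hence $V$, invariant under positive dilations. If $d=0$, then $\rho$ is the mean. Assume from now on that $d\ge1$.

*Step 2: the $\varphi_i$ may be taken convex.* Choose a finite set $S_0\supset\{-1,0,1\}$ such that $\nu\mapsto\nu\varphi$ maps $M_{00}(S_0)$ onto $\mathbb R^d$. Let $R$ be a linear right inverse of this map. Let $\mathcal P_0^+$ be the set of mean-zero laws that charge every point of $S_0$.

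The set $U=\{P\varphi:P\in\mathcal P_0^+\}$ is open and convex. The function $G$ is continuous on $U$, because $G(P\varphi+e)=\rho(P+Re)$ for small $e$. Moreover,

$$G\text{ is constant along }e\text{ on }U\quad\Longrightarrow\quad e=0. \tag{7}$$

Indeed, the hypothesis gives $Re\in W$, and so $e=(Re)\varphi=0$.

Let $C$ be the set of directions along which $G$ is nondecreasing on $U$. It is a closed convex cone, and by (7) it contains no line.

Let $\nu$ be a spread with centre $z$. Every point of $U$ is represented by some $P\in\mathcal P_0^+$ that charges $z$. For $z\notin S_0$, such a law is obtained by adding a small positive multiple of $\sigma-R(\sigma\varphi)$ to any representative, where $\sigma=\delta_z-(1-z)\delta_0-z\delta_1$. Lemma 2(b) now shows that $G$ is locally nondecreasing along $\nu\varphi$. Thus $\nu\varphi\in C$.

The dual of a closed convex cone that contains no line spans $\mathbb R^d$. After a change of basis, every coordinate is therefore nonnegative on $C$. Then $\nu\varphi_i\ge0$ for every spread $\nu$, so each $\varphi_i$ is convex on $\mathbb R$.

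*Step 3: linear growth on the left.* Suppose that $|\varphi(-L_n)|/L_n\to\infty$ for some $L_n\to\infty$. Put

$$\nu_n=\delta_{-L_n}+L_n\delta_1-(L_n+1)\delta_0\in M_{00},\qquad c_n=|\nu_n\varphi|.$$

Then $c_n/L_n\to\infty$. Along a subsequence, $\nu_n\varphi/c_n$ converges to a unit vector $e$.

Fix $P\in\mathcal P_0^+$ and a small $t>0$. For large $n$, the law $P+t\nu_n/c_n$ has mass $t/c_n=o(1/L_n)$ at $-L_n$, and its other weights tend to those of $P$. By Lemma 2(a) and continuity, its risk tends to $\rho(P)=G(P\varphi)$. Its risk also tends to $G(P\varphi+te)$. This contradicts (7).

Hence $\varphi(-L)=O(L)$. By convexity, each $\varphi_i$ has a finite limiting slope at $-\infty$.

*Step 4: the form of $\varphi_i$.* For either sign, the functions $t\mapsto\psi(\pm e^t)$ with $\psi\in V$ form a finite-dimensional, translation-invariant space of continuous functions. By [16] they are exponential polynomials, and therefore so are the functions $t\mapsto\varphi_i'(\pm e^t)$.

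An exponential polynomial with a finite limit at $-\infty$ is a constant plus terms $t^je^{\gamma t}$ with $\operatorname{Re}\gamma>0$. This standard fact follows from almost periodicity of the leading terms. The mirror statement holds at $+\infty$.

Convexity gives $\varphi_i$ finite one-sided slopes at $0$. Together with Step 3, this shows that $\varphi_i'(-e^t)$ has finite limits at both ends, so it is constant. After subtracting an affine function, $\varphi_i$ vanishes on $(-\infty,0]$.

On the right, $\varphi_i'(z)$ is a constant plus terms $z^\gamma\log^jz$ with $\operatorname{Re}\gamma>0$. Integrating from $0$ proves (i).

*Step 5: one output.* If $d=1$, the members of $V$ that vanish on $(-\infty,0]$ form a dilation-invariant line. Thus $\varphi_1$ is a multiple of $z_+^p$, and convexity gives $p\ge1$. Normalize so that $\varphi_1=z_+^p$. Homogeneity gives $G(r^ps)=rG(s)$, so $G(s)=cs^{1/p}$.

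The mean-zero law with mass $t$ at $1$ and mass $1-t$ at $-t/(1-t)$ has risk $ct^{1/p}$. This is at least $0$ by Lemma 2(b), and at most $1$ by monotonicity. Letting $t\uparrow1$ gives $0\le c\le1$. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

Sufficiency in Theorem 3 is Example 2.

Conversely, let $\rho$ be coherent and compositional on $I$ with $m$ trackers. It is continuous by Lemma 3. Every bounded interval can be mapped into $I$ by an increasing affine map, so $\rho$ is compositional with $m$ trackers on every bounded interval. Theorem 1 provides a representation on $\mathbb R$ with smooth trackers, and Theorem 2(ii) gives $\rho=\rho_{p,c}$.

Apply Lemma 1 to the smooth trackers. Each $\rho\circ Q_r$ is affine, so $\rho$ is affine on every $\Delta_0(S)$. On the laws $s\delta_{-1}+(1-2s)\delta_0+s\delta_1$ it equals $cs^{1/p}$. Hence $p=1$ or $c=0$. ∎

For Corollary 1, take points $a-r$, $a$, $a+r$ in $I$, with weights $\frac13-t$, $\frac13$, $\frac13+t$. If each $\ell(z,\cdot)$ is differentiable, then (2) is differentiable in $t$ at $0$. By Theorem 3, it equals

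$$a+2rt+cr\Big[\big(\tfrac13+t\big)(1-2t)+\tfrac23(-t)_+\Big]$$

near $t=0$. This is differentiable at $0$ only if $c=0$. ∎

## Appendix E: Proof of Theorem 4

**Part (i).** For odd $r$ we have $|T_r(s)|=|\sin(r\arcsin s)|$. This is at most $\min(1,r|s|)$, and it is at least $2r|s|/\pi$ when $|s|\le1/r$. Hence

$$\int_{-1}^1\Big(\frac{T_r(s)}s\Big)^4ds\ge\frac{32r^3}{\pi^4},\qquad\int_{-1}^1|s|\Big(\frac{T_r(s)}s\Big)^4ds\le2r^2 .$$

Since $K$ is even and $m\le9r$, for $|t|\le1$ we obtain

$$0\le q(t)-t_+\le\int|s|K(s)\,ds\le\frac{\pi^4}{16r}\le\frac{55}m.$$

For losses in $[0,1]$, the minimum defining $\mathrm{CVaR}_s$ is attained in $[0,1]$. Comparing (4) with Kusuoka's representation, and using $\int s^{-1}\pi(ds)\le1/\tau$, proves (i).

**Part (ii).** We find a direction along which $\hat\rho$ is affine while CVaR has a concave kink. A penalized maximum principle then shows that the two cannot be close.

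Set

$$n=\lceil C_0m\log\log(m+16)\rceil,\quad\theta=\sqrt{m/n},\quad L=1+\lceil\tfrac12\log_2n\rceil,\quad T=\log(7L).$$

Choose the absolute constant $C_0$ so that $\theta^2T\le1/64$ for all $m$. Note that $\sinh T>3L$. Put $w=1/(n+1)$ and $\epsilon=1/400$. We assume that $|\hat\rho-\mathrm{CVaR}_\tau|\le\epsilon w$ everywhere and derive a contradiction, which proves (ii).

*Step 1: an affine direction.* Let $z_j=jw$ for $0\le j\le n+1$. For $1\le j\le n$ and $x\in\mathbb R^n$, put

$$\nu_j=\delta_{z_{j-1}}-2\delta_{z_j}+\delta_{z_{j+1}},\qquad\nu(x)=\sum_jx_j\nu_j.$$

Let $\Pi$ be the orthogonal projection whose kernel is $\{x:\nu(x)h=0\}$. Its trace is at most $m$. So for some $i$, the vector $g=\Pi e_i$ satisfies $\|g\|_2^2=\Pi_{ii}\le\theta^2$. The surrogate is affine along $\nu(v)$, where $v=e_i-g$.

Put $a_l=2^{1-l}\theta$ for $1\le l\le L$. Partition the indices into

$$J_l=\{j:a_l/2<|g_j|\le a_l\}\quad(l<L),\qquad J_L=\{j:|g_j|\le a_L\}.$$

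Let $g^l$ be the restriction of $g$ to $J_l$. Since $a_L\le\theta/\sqrt n$,

$$\sum_la_l\|g^l\|_1\le2\|g\|_2^2+na_L^2\le3\theta^2. \tag{8}$$

On the box $B=\{(s,y):|s|\le\frac18,\ |y_l|\le a_lT\}$, define

$$x(s,y)=se_i-\sum_ly_lg^l.$$

The direction $(1,\dots,1)$ in $B$ is mapped to $v$. The $g^l$ have disjoint supports, so

$$\|x(s,y)-se_i\|_\infty\le\theta^2T\le\tfrac1{64}. \tag{9}$$

*Step 2: a base law.* Let $\mathbf 1\in\mathbb R^n$ be the all-ones vector. By telescoping, $\nu(\mathbf 1)$ has total variation $4$. Let $\upsilon$ be the uniform law on the grid, and set

$$\Lambda=\tfrac18|\nu_i|+\sum_la_lT\sum_{j\in J_l}|g_j|\,|\nu_j|+\epsilon\,|\nu(\mathbf 1)|+\tfrac18\upsilon .$$

By (8), the mass of $\Lambda$ is at most $\frac12+12\theta^2T+4\epsilon+\frac18<1$. Since $\tau\le1/2$, we can add atoms at $0$ and $1$ to $\tau\Lambda$ to obtain a law $P_*$ with $P_*((z_i,1])=\tau$. The measure

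$$P(x)=P_*+\tau\nu(x)$$

is then a law that charges every grid point, for all $x$ in a neighbourhood of $\{x(s,y)+t\mathbf 1:(s,y)\in B,\ |t|\le\epsilon\}$.

Put $c_j=z_j+\tau^{-1}\int(z-z_j)_+\,dP_*$, and use the convention $x_0=x_{n+1}=0$. Since $\int(z-z_j)_+\,d\nu(x)=wx_j$,

$$\mathrm{CVaR}_\tau(P(x))=\min_{0\le j\le n+1}(c_j+wx_j).$$

The increments $c_{j+1}-c_j=w\big(1-P_*((z_j,1])/\tau\big)$ are nondecreasing in $j$ and vanish at $j=i$. So $c_i=c_{i+1}=\min_jc_j$. Define

$$\psi(x)=\frac{\mathrm{CVaR}_\tau(P(x))-c_i}w,\qquad\Phi(x)=\frac{\hat\rho(P(x))-c_i}w .$$

The function $\psi$ is $1$-Lipschitz in the supremum norm, and $\psi(se_i)=\min(s,0)$. The function $\Phi$ is within $\epsilon$ of $\psi$ and is affine along $v$. It is nondecreasing in each coordinate, by Lemma 2(b) with $\lambda=1/2$.

*Step 3: smoothing.* On a neighbourhood of $x(B)$, put

$$\bar\Phi(x)=\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}\Phi(x+t\mathbf 1)\,dt.$$

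The integrand is monotone in $t$, so the integral exists. For small $b>0$,

$$\bar\Phi(x+b\mathbf 1)-\bar\Phi(x)=\frac1{2\epsilon}\int_0^b\big[\Phi(x+(t+\epsilon)\mathbf 1)-\Phi(x+(t-\epsilon)\mathbf 1)\big]\,dt\le2b,$$

because the bracket is at most $4\epsilon$. Together with monotonicity, this makes $\bar\Phi$ locally Lipschitz.

Convolve $\bar\Phi$ with a smooth probability density of sufficiently small support. The result is a smooth function $\Psi$ near $x(B)$ that satisfies

$$|\Psi-\psi|\le3\epsilon,\qquad D_v^2\Psi=0,\qquad\partial_j\Psi\ge0,\qquad\sum_j\partial_j\Psi\le2. \tag{10}$$

*Step 4: the maximum principle.* Maximize over $B$ the function

$$H(s,y)=\Psi(x(s,y))-\frac s2+2s^2-\sum_{l=1}^L\frac{a_l^2}L\Big(\cosh\frac{y_l}{a_l}-1\Big).$$

We have $H(0,0)\ge-3\epsilon$. On the faces $|s|=1/8$, (9) and (10) give

$$H\le-\tfrac1{16}+\tfrac1{32}+\tfrac1{64}+3\epsilon<-3\epsilon.$$

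So the maximum is not attained on these faces.

Let $\Gamma_l=\sum_{j\in J_l}\partial_j\Psi$. Then $\Gamma_l\ge0$ and $\sum_l\Gamma_l\le2$. The derivative of $\Psi(x(s,y))$ in $y_l$ has absolute value at most $a_l\Gamma_l\le2a_l$. On the faces $|y_l|=a_lT$, the penalty has outward slope $a_l\sinh(T)/L>3a_l$. So the maximum is not attained there either, and it is interior.

At the maximizer, the first-order conditions give $|\sinh(y_l/a_l)|\le L\Gamma_l$. Along the direction $(1,\dots,1)$, the term $\Psi$ contributes nothing to the second derivative of $H$, by (10). Using $\cosh\le1+|\sinh|$, that second derivative is

$$4-\frac1L\sum_l\cosh\frac{y_l}{a_l}\ \ge\ 4-1-\sum_l\Gamma_l\ \ge\ 1.$$

This is impossible at an interior maximum. ∎
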